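\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\SOE}{\texttt{SOE}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Bandit Phase Retrieval with Arbitrary Action Sets}
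\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Bandit phase retrieval} is the stochastic bandit problem in which an action $a\in\R^d$ has mean reward $\ip{a}{\theta^*}^2$. Its minimax regret is $\widetilde\Theta(d\sqrt T)$ when the actions form the unit ball, while the best bound known for general action sets is $\widetilde O(d^{3/2}\sqrt T)$. General sets bring two difficulties, namely (i) \textit{restricted exploration}, i.e., the learner cannot perturb a promising action, and (ii) \textit{sign ambiguity}, i.e., the relative signs of the numbers $\ip{a}{\theta^*}$ may never be identifiable. We determine the minimax regret for arbitrary, adaptively chosen action sets. If every round offers an action of mean reward at least $\rho\le 1/4$, it equals $\min\{T,\,d^{3/2}\sqrt T,\,d^3/\rho+d\sqrt T\}$ up to logarithmic factors. Hence, on every fixed action set, the regret is that of a $d$-dimensional linear bandit plus a term that is polylogarithmic in $T$. The same characterization holds for the rewards $|\ip{a}{\theta^*}|^p$, $p\ge2$, with $d^{p+1}$ in place of $d^3$. Our main tool is a decoupling inequality for absolute values of linear forms, which we derive from the integrality of sign matrices.
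\end{abstract}

\section{Introduction}

Rewards of the form $|\ip{a}{\theta^*}|^p$ are among the simplest that the theory of generalized linear bandits does not cover. The link function is flat at the origin and it is not monotone. The case $p=2$, called bandit phase retrieval, is also the basic example of a low-rank matrix bandit. General-purpose methods view it as a linear problem with $d^2$ features and $d$ degrees of freedom, and obtain regret $\widetilde O(d^{3/2}\sqrt T)$ \cite{russo2013,lu2021}. This dependence on $d$ was conjectured to be optimal for low-rank bandits \cite{jun2019,lu2021}. Lattimore and Hao \cite{lattimore2021} then proved that, for phase retrieval on the unit ball, the correct rate is $\widetilde\Theta(d\sqrt T)$.

The improved algorithms \cite{lattimore2021,huang2021,rajaraman2024} rely on the shape of the ball. They find an action that is well correlated with $\theta^*$ and then play perturbations of it. All these perturbations have an inner product of the same sign with $\theta^*$, so the problem becomes essentially linear. A general action set need not contain any such perturbation, and it may change in every round. It has remained open whether the rate $d\sqrt T$ is a property of the reward model or only of the ball.

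In this paper, we show that it is a property of the model. Restricted exploration increases an additive burn-in term, and sign ambiguity costs only logarithmic factors in the leading term. Our contributions are as follows.

\begin{enumerate}
\item \textbf{Decoupling Inequality}. Within a constant relative distance of any reference function, the functions $a\mapsto|\ip{a}{\theta}|$ satisfy the decoupling inequality of linear functions in dimension $d$, up to a logarithm (Theorem~\ref{thm:decoupling}). This holds although they can span $\Omega(d^2)$ dimensions.
\item \textbf{Linear-Bandit Regret}. We propose the Sign-Oblivious Exploration (\SOE) algorithm. For every real $p\ge2$ and all action sets whose best mean reward is at least $\rho$, its regret is $\widetilde O(d\sqrt T+d^{p+1}/\rho)$ (Theorem~\ref{thm:upper}). The algorithm does not know $\rho$, and the leading term depends neither on $\rho$ nor on the geometry of the sets. The earlier bound for general sets and even $p$ was $\widetilde O(d^{(p+1)/2}\sqrt T)$.
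\item \textbf{Matching Lower Bound}. For adaptively chosen action sets we prove that both terms are necessary. This determines the minimax regret as a function of $d$, $T$ and $\rho$, up to logarithmic factors (Theorem~\ref{thm:minimax}). We also show that the rate $d\sqrt T$ is impossible over the complex numbers.
\end{enumerate}

Our results are statistical, and \SOE{} takes time exponential in $d$. When the action set is the same in all rounds, we obtain the optimal leading term, but we do not determine the optimal burn-in term.

\subsection{Related Work}

\noindent\textbf{Phase retrieval and ridge bandits on the ball.} Lattimore and Hao \cite{lattimore2021} settled the case $p=2$, and Huang et al.\ \cite{huang2021} obtained regret $\widetilde O(\sqrt{d^pT})$ for low-rank polynomials of degree $p$. Rajaraman et al.\ \cite{rajaraman2024} divided ridge bandits into a burn-in period and a learning phase. For the link $|x|^p$ and a unit vector $\theta^*$, their bounds have order $d^p+d\sqrt T$ up to logarithms. These works are the closest to ours, and their algorithms choose actions freely from the ball. When the link is unknown, the optimal dependence on the horizon can be $T^{2/3}$ \cite{dey2026}. We take the link to be known.

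\noindent\textbf{General action sets.} The eluder dimension \cite{russo2013} gives regret $\widetilde O(d^{(p+1)/2}\sqrt T)$ for even $p$. The bounds for bilinear and low-rank bandits in \cite{jun2019,lu2021,jang2021} have order $d^{3/2}\sqrt T$ at rank one. Jang, Zhang and Jun \cite{jang2024} give bounds that adapt to a fixed action set, in terms of the conditioning of an exploration distribution. In all of these guarantees, the extra cost of a general action set multiplies the term that grows with $T$. Our model of adaptive action sets is the usual one for linear bandits \cite{abbasi2011}. Jin \cite{jin2026} shows that such adaptivity can increase the minimax regret of linear bandits with few actions.

\noindent\textbf{Techniques.} Decoupling inequalities for linear rewards are due to Russo and Van Roy \cite{russo2016}; see also \cite{zhang2022}. We turn our inequality into a policy by the Estimation-to-Decisions principle of Foster et al.\ \cite{foster2021}. Setting aside the rounds of large uncertainty is familiar from generalized linear bandits \cite{sawarni2024}. The arithmetic fact behind our inequality is classical: the nonzero singular values of an integer matrix have product at least one. It shows, for example, that the energy of a graph is at least its rank (see \cite{akbari2009}). Neumann's theorem on equiangular lines (see \cite{lemmens1973}) is an early instance of integrality reducing a quadratic bound to a linear one. We are not aware of a previous use of such arguments in bandit problems.

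\section{Problem Formulation and Setup}\label{sec:setup}

Fix a real number $p\ge2$ and integers $d,T\ge2$. Let $\mathbb B$ be the Euclidean unit ball of $\R^d$, and write
\[
f_\theta(a):=|\ip{a}{\theta}|^p,\qquad a,\theta\in\mathbb B .
\]
The parameter $\theta^*\in\mathbb B$ is unknown. In round $t=1,\dots,T$, the learner is shown a nonempty set $\cA_t\subseteq\mathbb B$, draws an action $a_t$ from a distribution $\pi_t$ on $\cA_t$, and observes $y_t=f_{\theta^*}(a_t)+\eta_t$. The value of the round and the regret are
\[
v_t:=\max_{a\in\cA_t}f_{\theta^*}(a),\qquad \Reg_T:=\E\sum_{t=1}^T\big(v_t-f_{\theta^*}(a_t)\big).
\]
Logarithms are natural. The symbols $c_p,C_p,d_p$ denote positive constants that depend only on $p$. The notation $\widetilde O,\widetilde\Theta$ hides such constants and powers of $\log T$.

\textbf{Action Set Model}. The set $\cA_t$ may depend on $\theta^*$ and on the whole past. Fixed sets and random contexts are special cases. We take the sets to be finite, of any size. A compact set can be replaced by a $1/(pT)$-net of itself, which changes each $v_t$ by at most $1/T$. Nothing is assumed about the span, the convexity or the conditioning of the sets.

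\textbf{Sign Ambiguity}. On a general action set, knowing the rewards accurately does not make the problem linear. Take $p=2$, the actions $\{\pm1/\sqrt d\}^d$, and the parameters $\theta_{ij}=(e_i+\epsilon e_j)/\sqrt{1+\epsilon^2}$ for $i\neq j$ and $0<\epsilon<1$. Then
\begin{equation}\label{eq:example}
f_{\theta_{ij}}(a)=\frac1d+\frac{2\epsilon}{1+\epsilon^2}\,a_ia_j .
\end{equation}
All these functions are within relative distance $2\epsilon$ of the constant $1/d$. Nevertheless, their deviations from it span $\binom d2$ dimensions, however small $\epsilon$ is. Moreover, $\theta_{ij}$ and $\theta_{ji}$ give identical rewards, while the signs of $\ip{a}{\theta_{ij}}$ and $\ip{a}{\theta_{ji}}$ agree on exactly half of the actions. No amount of data identifies the signs.

\section{Sign-Oblivious Exploration}\label{sec:alg}

In view of \eqref{eq:example}, our method makes no attempt to estimate signs. It keeps a set of plausible parameters and, in each round, tests whether they roughly agree on the magnitudes $|\ip{a}{\theta}|$ of the available actions.

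Let $\cN\subseteq\mathbb B$ be a $1/(pT)$-net of $\mathbb B$ with $|\cN|\le(3pT)^d$, and set
\[
\beta:=4\log(T|\cN|)+2,\qquad \gamma:=2^{p+2}\sqrt T,\qquad L_t(\theta):=\sum_{s<t}\big(y_s-f_\theta(a_s)\big)^2 .
\]

\textbf{Confidence Sets and Weights}. We start from $\Theta_1=\cN$ and define
\begin{equation}\label{eq:conf}
\Theta_{t+1}:=\Big\{\theta\in\Theta_t:\ L_{t+1}(\theta)\le\min_{\theta'\in\Theta_t}L_{t+1}(\theta')+2\beta\Big\}.
\end{equation}
These sets are never empty. Let $q_t$ be the distribution on $\Theta_t$ proportional to $\exp(-L_t(\theta)/4)$. The scale of round $t$ and the width of an action are
\begin{equation}\label{eq:width}
m_t:=\max_{a\in\cA_t,\ \theta\in\Theta_t}|\ip{a}{\theta}|,\qquad
w_t(a):=\max_{\theta,\theta'\in\Theta_t}\big(\ip{a}{\theta}^2-\ip{a}{\theta'}^2\big).
\end{equation}

\emph{Coarse Rounds}. If some action has width larger than $m_t^2/4$, the learner plays an action of largest width.

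\emph{Fine Rounds}. Otherwise, the learner draws its action from a distribution $\pi$ on $\cA_t$ that minimizes
\begin{equation}\label{eq:e2d}
\max_{\theta\in\Theta_t}\ \E_{a\sim\pi}\Big[\max_{a'\in\cA_t}f_\theta(a')-f_\theta(a)-\gamma\,\E_{\hat\theta\sim q_t}\big(f_\theta(a)-f_{\hat\theta}(a)\big)^2\Big].
\end{equation}
This is a finite linear program. The full procedure is given in Algorithm~\ref{alg:soe}.

\begin{algorithm}[t]
\caption{\SOE}\label{alg:soe}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dimension $d$; exponent $p$; horizon $T$.
\STATE \textbf{Initialization:} $\Theta_1\gets\cN$, with $q_1$ uniform.
\FOR{$t=1,2,\dots,T$}
\STATE Observe $\cA_t$ and compute $m_t$ and $w_t$ from \eqref{eq:width}.
\IF{$\max_{a\in\cA_t}w_t(a)>m_t^2/4$}
\STATE Let $\pi_t$ be the point mass at a maximizer of $w_t$.
\ELSE
\STATE Let $\pi_t$ minimize \eqref{eq:e2d}.
\ENDIF
\STATE Play $a_t\sim\pi_t$, observe $y_t$, and compute $\Theta_{t+1}$ and $q_{t+1}$.
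\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The test in line 5 compares widths with the scale of the current round. This is why the algorithm needs no prior bound on the values $v_t$.
\end{remark}

\begin{remark}
The objective \eqref{eq:e2d} is that of \cite{foster2021}. Our contribution is the bound on its value. For $p=2$, linearizing in the features $aa^\top$ bounds the value by $O(d^2/\gamma)$, which leads to regret $\widetilde O(d^{3/2}\sqrt T)$ for the best choice of $\gamma$. We prove that in a fine round the value is $\widetilde O(d/\gamma)$, for every $p$.
\end{remark}

\section{\SOE{} under Adaptive Action Sets}\label{sec:results}

Let $\mathcal F_t$ contain everything that is determined before $a_t$ is drawn, including $\cA_t$. We use one assumption on the noise.

\begin{assumption}\label{ass:noise}
(Sub-gaussian noise). For all $t$ and all $s\in\R$, $\E[e^{s\eta_t}\mid\mathcal F_t,a_t]\le e^{s^2/2}$.
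\end{assumption}

\begin{definition}
An \emph{environment} consists of $\theta^*\in\mathbb B$, a rule for choosing the action sets, and noise satisfying Assumption~\ref{ass:noise}. It has \emph{signal} $\rho$ if $v_t\ge\rho$ for all $t$ almost surely, whatever the learner does. The minimax regret $\mathfrak R_p(d,T,\rho)$ is the infimum over learners of the supremum of $\Reg_T$ over environments with signal $\rho$.
\end{definition}

\subsection{Theoretical Results}

We first state the inequality that controls the fine rounds, then the regret of \SOE, and finally the matching lower bound. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\noindent\textbf{Decoupling Inequality.} Suppose that a random parameter deviates from a reference on an action chosen especially for it. A decoupling inequality says that it must then also deviate on an independently chosen action, so that exploration can detect it. By rescaling the actions, we may take the reference magnitude to be $1$.

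\begin{theorem}\label{thm:decoupling}
For $b,\theta\in\R^d$ let $e(b,\theta):=|\ip{b}{\theta}|-1$. Let $(b,\theta)$ be a finitely supported random pair with $|e(b,\theta)|\le1/2$ almost surely, and let $(b',\theta')$ be an independent copy. Then for every integer $n\ge1$,
\begin{equation}\label{eq:decoupling}
\E\,|e(b,\theta)|\ \le\ 2(n-1)\,\E\big[e(b',\theta)^2\big]+\frac{2d(1+\log n)}{n}.
\end{equation}
\end{theorem}

The proof considers the matrix of inner products of $n$ independent pairs. It has rank at most $d$, and its difference from its own sign matrix has entries $\pm e$. A real matrix close to a matrix of rank $d$ can have full rank. An integer matrix cannot have many small nonzero singular values, since their product with the large ones is at least $1$. So the sign matrix has small rank \emph{exactly}, and hence so does the matrix of deviations. A matrix of small rank cannot be concentrated on its diagonal.

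\begin{remark}
Some bound on $|e(b,\theta)|$ is necessary. Let $\{i,j\}$ be a uniformly random pair from $\{2,\dots,d\}$, and let $b=e_1-2e_i-2e_j$ and $\theta=e_1+e_i+e_j$. Then $e(b,\theta)=2$, while $e(b',\theta)=0$ unless the two pairs coincide. With $n$ of order $d^{3/2}$, inequality \eqref{eq:decoupling} fails for large $d$. The coarse rounds remove such configurations.
\end{remark}

\noindent\textbf{Linear-Bandit Regret.} The next bound holds in every environment and for all thresholds $\rho$ at once.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:noise}, for every $\rho>0$ the regret of \SOE{} satisfies
\[
\Reg_T\le C_p\,d\sqrt T\log T+C_p\,\frac{d^{p+1}(\log T)^{1+p/2}}{\rho}+\E\sum_{t=1}^Tv_t\,\mathbf 1\{v_t<\rho\}.
\]
\end{theorem}

The last term vanishes in an environment with signal $\rho$. For a fixed action set we obtain the following.

\begin{corollary}\label{cor:fixed}
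Suppose that $\cA_t=\cA$ for all $t$, and let $v=\max_{a\in\cA}f_{\theta^*}(a)>0$. Then \SOE{} has regret $\widetilde O(d\sqrt T+d^{p+1}/v)$. If $T\ge C_p\,d^{p+1}(\log T)^{1+p/2}/v^2$, it can also output an action of expected suboptimality at most $C_p\,d\log T/\sqrt T$.
\end{corollary}

\noindent\textbf{Minimax Regret.} Define
\[
\Psi_p(d,T,\rho):=\min\Big\{T,\ \ d^{(p+1)/2}\sqrt T,\ \ \frac{d^{p+1}}{\rho}+d\sqrt T\Big\}.
\]

\begin{theorem}\label{thm:minimax}
Let $0<\rho\le2^{-p}$. Then $\mathfrak R_p(d,T,\rho)=\widetilde\Theta\big(\Psi_p(d,T,\rho)\big)$. More precisely:
\begin{enumerate}
\item[(a)] $\mathfrak R_p(d,T,\rho)\le C_p(\log T)^{1+p/2}\,\Psi_p(d,T,\rho)$.
\item[(b)] $\mathfrak R_p(d,T,\rho)\ge c_p\min\{T,d\sqrt T\}$, already for one fixed action set.
\item[(c)] If $d\ge d_p$ and $T\le e^{d/64}$, then $\mathfrak R_p(d,T,\rho)\ge c_p\,\Psi_p(d,T,\rho)$.
\end{enumerate}
The lower bounds hold with standard Gaussian noise.
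\end{theorem}

For phase retrieval with constant signal, the minimax regret is thus $\widetilde\Theta(\min\{T,d^3+d\sqrt T\})$. For general $p$ and constant signal, the burn-in term is $d^{p+1}$, against $d^p$ on the ball \cite{rajaraman2024}, and the leading term is the same. The earlier rate $d^{(p+1)/2}\sqrt T$ is tight when $T\ge d^{p+1}$ and the signal is at most of order $d^{(p+1)/2}/\sqrt T$. By Corollary~\ref{cor:fixed} and part (b), the minimax regret over \emph{fixed} action sets is $\widetilde\Theta(d\sqrt T)$ as soon as $T\ge d^{2p}/\rho^2$.

Our argument uses the fact that a real phase takes only two values. The last result shows that this is essential.

\begin{corollary}\label{cor:complex}
Consider the same problem with actions $z$ and parameter $\vartheta$ in the unit ball of $\mathbb C^{d+1}$, and mean reward $|z^*\vartheta|^2$. If $d\ge d_2$ and $T\le e^{d/64}$, every learner has regret $\Omega(\min\{T,d^{3/2}\sqrt T\})$ in some environment with signal $1/4$.
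\end{corollary}

\appendix

\section{Appendix: Upper Bounds}\label{app:upper}

We begin with the deterministic statement behind Theorem~\ref{thm:decoupling}.

\begin{lemma}\label{lem:integer}
Let $M\in\R^{n\times n}$ have rank at most $d$, let $S\in\{-1,1\}^{n\times n}$, and let $F=M-S$. Then
\[
\rank(S)\le d+2d\log n+\norm F_F^2
\qquad\text{and}\qquad
\sum_{i=1}^n|F_{ii}|\le\norm F_F^2+d(1+\log n).
\]
\end{lemma}

\begin{proof}
Let $k=\rank(S)$, and let $s_1\ge\dots\ge s_k>0$ be the nonzero singular values of $S$. The first claim is trivial if $k\le d$, so let $k>d$.

The product $s_1^2\cdots s_k^2$ is the $k$-th elementary symmetric function of the eigenvalues of $SS^\top$. It therefore equals the sum of the $k\times k$ principal minors of this integer matrix. Being a positive integer, it is at least $1$. Also $s_1\le\norm S_F=n$, and the Eckart--Young theorem gives $\sum_{i>d}s_i^2\le\norm{S-M}_F^2=\norm F_F^2$. Using $\log x\le x-1$ for the indices above $d$, we get
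\[
0\le\sum_{i=1}^k\log s_i^2\le2d\log n+\sum_{i=d+1}^k(s_i^2-1)\le2d\log n+\norm F_F^2-(k-d).
\]
This is the first claim.

It follows that $\rank(F)\le d+k\le2d(1+\log n)+\norm F_F^2$. Let $D$ be the diagonal sign matrix with $\sum_i|F_{ii}|=\mathrm{tr}(DF)$. This trace is at most the sum of the nonzero singular values $\sigma_j$ of $F$. Since $\sigma_j\le(1+\sigma_j^2)/2$,
\[
\sum_{i=1}^n|F_{ii}|\le\frac{\rank(F)+\norm F_F^2}{2}\le d(1+\log n)+\norm F_F^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoupling}]
Draw independent copies $(b_i,\theta_i)$, $i\le n$. Put $M_{ij}=\ip{b_i}{\theta_j}$ and $S_{ij}=\mathrm{sign}(M_{ij})$, with $\mathrm{sign}(0)=1$. Then $\rank(M)\le d$, and $F=M-S$ satisfies $|F_{ij}|=|e(b_i,\theta_j)|$. Because $|F_{ii}|\le1/2$, Lemma~\ref{lem:integer} gives
\[
\frac12\sum_i|F_{ii}|\le\sum_i\big(|F_{ii}|-F_{ii}^2\big)\le\sum_{i\ne j}F_{ij}^2+d(1+\log n).
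\]
For $i\ne j$, the pair $(b_i,\theta_j)$ is distributed as $(b',\theta)$. Take expectations and multiply by $2/n$.
\end{proof}

Next we bound the value of the linear program.

\begin{lemma}\label{lem:fine}
In every fine round, the minimum of \eqref{eq:e2d} is at most
\[
\delta:=\frac{3d\,\big(1+\log(2p\sqrt T)\big)}{\sqrt T}.
\]
\end{lemma}

\begin{proof}
We drop the index $t$ and write $\lambda=\sqrt T$. If $m=0$, all the rewards in \eqref{eq:e2d} vanish and there is nothing to prove. Let $m>0$ and $U:=pm^p\le p$. For $\theta\in\Theta$, let $a_\theta$ maximize $f_\theta$ over $\cA$.

\emph{Step 1: all relevant magnitudes are comparable.} Let $a_0$ be an action at which the maximum defining $m$ is attained. All widths are at most $m^2/4$. Hence $\ip{a_\theta}{\theta}^2\ge\ip{a_0}{\theta}^2\ge3m^2/4$ for each $\theta\in\Theta$. A second use of the width bound gives
\begin{equation}\label{eq:range}
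m/\sqrt2\le|\ip{a_{\theta'}}{\theta}|\le m\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}
Fix $\hat\theta\in\Theta$ and put $b_{\theta'}:=a_{\theta'}/|\ip{a_{\theta'}}{\hat\theta}|$. By \eqref{eq:range}, $|e(b_{\theta'},\theta)|\le\sqrt2-1<1/2$. For $x,y\in[m/\sqrt2,m]$, the mean value theorem gives $|x^p-y^p|=p\xi^{p-1}y\,|x/y-1|$ for some $\xi$ in the same interval. Therefore
\begin{equation}\label{eq:compare}
2^{-p/2}U\,|e(b_{\theta'},\theta)|\le\big|f_\theta(a_{\theta'})-f_{\hat\theta}(a_{\theta'})\big|\le U\,|e(b_{\theta'},\theta)|\qquad\text{for all }\theta,\theta'\in\Theta.
\end{equation}

\emph{Step 2: a bound for every prior.} Let $\theta,\theta'$ be independent draws from a distribution $\mu$ on $\Theta$, and set
\[
\sigma^2(\hat\theta):=\E\big(f_\theta(a_{\theta'})-f_{\hat\theta}(a_{\theta'})\big)^2 .
\]
Apply Theorem~\ref{thm:decoupling} to the pair $(b_\theta,\theta)$ with $n=\lceil\lambda U\rceil$. This choice satisfies $n-1\le\lambda U$, $U/n\le1/\lambda$ and $n\le2p\lambda$. Using both sides of \eqref{eq:compare},
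\begin{align*}
\E\big[f_\theta(a_\theta)-f_{\hat\theta}(a_\theta)\big]\le U\,\E|e(b_\theta,\theta)|
&\le2(n-1)U\cdot\frac{2^p\sigma^2(\hat\theta)}{U^2}+\frac{2Ud(1+\log n)}{n}\\
&\le2^{p+1}\lambda\,\sigma^2(\hat\theta)+\frac{2d(1+\log(2p\lambda))}{\lambda}.
\end{align*}
The inequality $x\le\lambda x^2+1/(4\lambda)$ also gives
\[
\E\big[f_{\hat\theta}(a_{\theta'})-f_\theta(a_{\theta'})\big]\le\lambda\sigma^2(\hat\theta)+\frac1{4\lambda}.
\]
We add the two bounds. Since $\E f_{\hat\theta}(a_\theta)=\E f_{\hat\theta}(a_{\theta'})$ and $(2^{p+1}+1)\lambda\le\gamma$, we obtain
\begin{equation}\label{eq:prior}
\E\big[f_\theta(a_\theta)-f_\theta(a_{\theta'})\big]\le\gamma\,\sigma^2(\hat\theta)+\delta .
\end{equation}

\emph{Step 3: minimax.} Let $\pi_\mu$ be the law of $a_{\theta'}$. It does not depend on $\hat\theta$, so we may average \eqref{eq:prior} over $\hat\theta\sim q$. The result says that, at $\pi=\pi_\mu$, the $\mu$-average of the expression maximized in \eqref{eq:e2d} is at most $\delta$. As $\mu$ is arbitrary, the minimax theorem for finite games proves the lemma.
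\end{proof}

We now turn to the estimation error. Let $\theta^\circ\in\cN$ be a point closest to $\theta^*$. Since $f_\theta(a)$ is $p$-Lipschitz in $\theta$, we have $|f_{\theta^\circ}-f_{\theta^*}|\le1/T$ on $\mathbb B$. Define
\[
\Delta_t(\theta):=f_\theta(a_t)-f_{\theta^*}(a_t),\qquad
E_t:=\E_{a\sim\pi_t}\E_{\hat\theta\sim q_t}\big(f_{\hat\theta}(a)-f_{\theta^*}(a)\big)^2 .
\]
The next lemma is the standard analysis of least squares and exponential weights.

\begin{lemma}\label{lem:estimation}
There is an event $\cE$ of probability at least $1-3/T$ on which the following hold.
\begin{enumerate}
\item[(i)] $\theta^\circ\in\Theta_t$ for all $t\le T+1$.
\item[(ii)] $\sum_{s<t}\big(f_\theta(a_s)-f_{\theta'}(a_s)\big)^2\le32\beta$ for all $t\le T$ and all $\theta,\theta'\in\Theta_t$.
\item[(iii)] $\sum_{t=1}^TE_t\le5\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_t(\theta):=L_t(\theta)-L_t(\theta^*)=\sum_{s<t}\big(\Delta_s(\theta)^2-2\eta_s\Delta_s(\theta)\big)$. By Assumption~\ref{ass:noise}, for each $\theta$ and either choice of sign, the process $\exp\big(\sum_{s<t}(\pm\eta_s\Delta_s(\theta)/2-\Delta_s(\theta)^2/8)\big)$ is a supermartingale. Apply Ville's inequality with the plus sign to all $\theta\in\cN$, and with the minus sign to $\theta^\circ$. With probability at least $1-2/T$, for all $t\le T+1$ and $\theta\in\cN$,
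\begin{equation}\label{eq:ville}
\Lambda_t(\theta)\ge\frac12\sum_{s<t}\Delta_s(\theta)^2-\beta,
\qquad
\Lambda_t(\theta^\circ)\le\frac32\sum_{s<t}\Delta_s(\theta^\circ)^2+4\log T\le\beta .
\end{equation}
Under \eqref{eq:ville} we have $L_t(\theta^\circ)\le L_t(\theta)+2\beta$ for every $\theta\in\cN$, so (i) follows by induction from \eqref{eq:conf}. Each $\theta\in\Theta_t$ then satisfies $\Lambda_t(\theta)\le\Lambda_t(\theta^\circ)+2\beta\le3\beta$. Hence $\sum_{s<t}\Delta_s(\theta)^2\le8\beta$, which implies (ii).

For (iii), let $W_t=\sum_{\theta\in\Theta_t}\exp(-\Lambda_t(\theta)/4)$, so that $q_t(\theta)=\exp(-\Lambda_t(\theta)/4)/W_t$. We use $\Theta_{t+1}\subseteq\Theta_t$, Assumption~\ref{ass:noise}, and the bound $e^{-x/8}\le1-x/10$ for $x\in[0,1]$:
\[
\E[W_{t+1}\mid\mathcal F_t]\le W_t\,\E_{a\sim\pi_t}\E_{\hat\theta\sim q_t}\exp\Big(-\tfrac18\big(f_{\hat\theta}(a)-f_{\theta^*}(a)\big)^2\Big)\le W_t\,e^{-E_t/10}.
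\]
Since $E_t$ is $\mathcal F_t$-measurable, $\E\big[W_{T+1}\exp(\sum_tE_t/10)\big]\le|\cN|$. By Markov's inequality, with probability at least $1-1/T$,
\[
W_{T+1}\exp\Big(\frac1{10}\sum_{t=1}^TE_t\Big)\le T|\cN|\le e^{\beta/4}.
\]
By (i) and \eqref{eq:ville} we also have $W_{T+1}\ge e^{-\beta/4}$, and (iii) follows.
\end{proof}

It remains to count the coarse rounds at each scale. Put
\[
B:=32\beta\,\big(96\,d^2\log(1+T)\big)^{p/2}\le C_p\,d^{p+1}(\log T)^{1+p/2}.
\]

\begin{lemma}\label{lem:coarse}
On $\cE$, for every $h>0$, at most $Bh^{-p}$ coarse rounds have $m_t^2>h$.
\end{lemma}

\begin{proof}
Let $t_1<\dots<t_n$ be these rounds, with $n\ge1$. View $\phi_i:=a_{t_i}a_{t_i}^\top$ as a vector in $\R^{d^2}$, of norm at most $1$, and let $V_i:=I+\sum_{j<i}\phi_j\phi_j^\top$.

Fix $i$. There are $\theta,\theta'\in\Theta_{t_i}$ such that $\psi:=\theta\theta^\top-\theta'\theta'^\top$ satisfies $\ip{\phi_i}{\psi}>h/4$. Note that $\norm\psi^2\le2$. For $x,y\ge0$ we have $|x-y|^{p/2}\le|x^{p/2}-y^{p/2}|$, because $p\ge2$. Together with Lemma~\ref{lem:estimation}(ii), this gives
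\[
\sum_{j<i}|\ip{\phi_j}{\psi}|^p\le\sum_{j<i}\big(f_\theta(a_{t_j})-f_{\theta'}(a_{t_j})\big)^2\le32\beta .
\]
By H\"older's inequality, $\sum_{j<i}\ip{\phi_j}{\psi}^2\le Q:=(32\beta)^{2/p}n^{1-2/p}$. As $Q\ge1$, we get $\psi^\top V_i\psi\le3Q$. The Cauchy--Schwarz inequality now yields
\[
\phi_i^\top V_i^{-1}\phi_i\ge\frac{\ip{\phi_i}{\psi}^2}{\psi^\top V_i\psi}\ge\frac{h^2}{48Q}.
\]
On the other hand, $\phi_i^\top V_i^{-1}\phi_i\le1$, and the elliptical potential argument \cite{abbasi2011} gives
\[
\sum_{i=1}^n\phi_i^\top V_i^{-1}\phi_i\le2\sum_{i=1}^n\log\big(1+\phi_i^\top V_i^{-1}\phi_i\big)=2\log\det V_{n+1}\le2d^2\log(1+T).
\]
Hence $n^{2/p}\le96\,d^2\log(1+T)\,(32\beta)^{2/p}h^{-2}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r_t:=\E_{a\sim\pi_t}[v_t-f_{\theta^*}(a)]\in[0,v_t]$, so that $\Reg_T=\E\sum_tr_t$. If $\rho\le2/T$, the claimed bound exceeds $T$ for a large enough $C_p$, so assume $\rho>2/T$. The complement of $\cE$ contributes at most $3$. We work on $\cE$.

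\emph{Fine rounds.} Since $\theta^\circ\in\Theta_t$, Lemma~\ref{lem:fine} gives
\[
r_t\le\frac2T+\delta+\gamma\,\E_{a\sim\pi_t}\E_{\hat\theta\sim q_t}\big(f_{\theta^\circ}(a)-f_{\hat\theta}(a)\big)^2\le\frac2T+\delta+\gamma\Big(2E_t+\frac2{T^2}\Big).
\]
By Lemma~\ref{lem:estimation}(iii),
\begin{equation}\label{eq:finesum}
\sum_{t\text{ fine}}r_t\le2+T\delta+\gamma(10\beta+2)\le C_p\,d\sqrt T\log T .
\end{equation}

\emph{Coarse rounds.} Those with $v_t<\rho$ are covered by the last term of the theorem. If $v_t\ge\rho$, then $m_t^p\ge v_t-1/T\ge v_t/2\ge\rho/2$. Group these rounds by the number $h\in\{2^{-1},2^{-2},\dots\}$ for which $h<m_t^2\le2h$. By Lemma~\ref{lem:coarse}, the group of $h$ has at most $Bh^{-p}$ rounds, and each has $r_t\le2m_t^p\le2^{1+p/2}h^{p/2}$. The group is empty unless $h^{-p/2}\le2^{1+p/2}/\rho$. Summing a geometric series, the total over all groups is at most
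\[
2^{1+p/2}B\cdot2\cdot\frac{2^{1+p/2}}{\rho}=\frac{2^{p+3}B}{\rho}.
\]
Together with \eqref{eq:finesum}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The regret bound is Theorem~\ref{thm:upper} with $\rho=v$. For the second claim, the hypothesis on $T$ lets us assume $T\ge2^{p+3}B/v^2$, which implies $v>2/T$. On $\cE$, every round then has $m_t^p\ge v/2$. Lemma~\ref{lem:coarse} with $h=\frac12(v/2)^{2/p}$ shows that at most $2^{p+2}B/v^2\le T/2$ rounds are coarse. Choose a fine round $t$ uniformly at random and output a fresh draw from $\pi_t$, or any action if there is no fine round. By \eqref{eq:finesum}, the expected suboptimality is at most $2C_p\,d\log T/\sqrt T+3/T$.
\end{proof}

\section{Appendix: Lower Bounds}\label{app:lower}

In this appendix the noise is i.i.d.\ standard Gaussian. We bound the regret averaged over a prior on environments, so we may assume that the learner is deterministic.

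In the first construction, the environment offers only those actions that are uninformative under the current posterior. At least half of the hypercube is always of this kind. By concentration of measure, this half still contains an action close to the true parameter.

\begin{lemma}\label{lem:burnin}
Let $d\ge d_p$, $T\le e^{d/64}$ and $r\in(0,1]$. For every learner there is an environment with $\norm{\theta^*}=r$ and signal $(r/2)^p$ in which
\[
\Reg_T\ge c_p\min\big\{r^pT,\ d^{p+1}/r^p\big\}.
\]
\end{lemma}

\begin{proof}
Let $\cH=\{\pm1/\sqrt d\}^d$ and $\kappa=(2p/d)^p$. Choose $d_p\ge256$ so large that $\sqrt{2\kappa}\le2^{-p-2}$ for $d\ge d_p$. Put
\[
N:=\min\Big\{T,\ \Big\lfloor\frac{d}{256\,r^{2p}\kappa}\Big\rfloor\Big\},
\]
and note that the number inside the floor is at least $1$. Draw $u$ uniformly from $\cH$ and set $\theta^*=ru$.

\emph{Step 1: a reference process.} Define a distribution on $\cH$ and an action set by
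\[
\nu_t(w)\propto\exp\big(-L_t(rw)/2\big),\qquad
\cA_t:=\big\{a\in\cH:\ \E_{w\sim\nu_t}|\ip{a}{w}|^{2p}\le2\kappa\big\}.
\]
In the reference process these sets are offered for $N$ rounds. They are functions of the observed history, so $\nu_t$ is the posterior of $u$. For fixed $w\in\cH$ and uniform $a\in\cH$, Khintchine's inequality gives $\E|\ip{a}{w}|^{2p}\le((2p-1)/d)^p\le\kappa$. By Markov's inequality, $|\cA_t|\ge2^{d-1}$. Since $a_t\in\cA_t$ is determined by the history,
\begin{equation}\label{eq:small}
\E f_{\theta^*}(a_t)^2\le2r^{2p}\kappa,\qquad \E f_{\theta^*}(a_t)\le r^p\sqrt{2\kappa}\le2^{-p-2}r^p .
\end{equation}

\emph{Step 2: the posterior stays spread out.} Let $D_t:=2^d\nu_t(u)$. Then $\E\log D_{N+1}$ is the mutual information between $u$ and the history. By the chain rule, the formula $\mathrm{KL}(\mathrm N(x,1)\,\|\,\mathrm N(0,1))=x^2/2$ and \eqref{eq:small},
\[
\E\log D_{N+1}\le\frac12\sum_{t\le N}\E f_{\theta^*}(a_t)^2\le Nr^{2p}\kappa\le\frac d{256}.
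\]
Given $u$, the process $1/D_t$ is an average of likelihood ratios against the true parameter, and so it is a martingale of mean $1$. Hence $\log D_t$ is a submartingale, and $\E(\log D_{N+1})^-\le\E[1/D_{N+1}]=1$. Doob's maximal inequality gives
\begin{equation}\label{eq:doob}
\PP\Big(\max_{t\le N}D_t>e^{d/32}\Big)\le\frac{32}{d}\Big(\frac d{256}+1\Big)\le\frac14 .
\end{equation}

\emph{Step 3: a good action remains available.} Let $g_t(w)$ be the Hamming distance from $w$ to $\cA_t$, and let $\mathcal B_t=\{w\in\cH:g_t(w)>d/4\}$. If $u\notin\mathcal B_t$, some $a\in\cA_t$ has $\ip{a}{u}\ge1/2$, and thus $v_t\ge(r/2)^p$.

The function $g_t$ is $1$-Lipschitz in Hamming distance. For uniform $w$, the bounded differences inequality gives $\E_w e^{sg_t}\cdot\E_w e^{-sg_t}\le e^{s^2d/4}$. Take $s=1/2$. The second factor is at least $2^{-d}|\cA_t|\ge1/2$, so Markov's inequality yields $2^{-d}|\mathcal B_t|\le2e^{-d/16}$. Conditioning on the history,
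\[
\PP\big(u\in\mathcal B_t,\ D_t\le e^{d/32}\big)=\E\sum_{w\in\mathcal B_t}\nu_t(w)\,\mathbf 1\{2^d\nu_t(w)\le e^{d/32}\}\le2e^{-d/32}.
\]
The sum of these probabilities over $t\le N\le e^{d/64}$ is at most $2e^{-d/64}\le1/4$. By \eqref{eq:doob}, the event $\mathcal G:=\{u\notin\mathcal B_t\text{ for all }t\le N\}$ has probability at least $1/2$.

\emph{Step 4: the environment.} The actual environment offers the reference sets until the first round with $u\in\mathcal B_t$ or $t>N$. From that round on, it offers the singleton $\{u\}$. It therefore has signal $(r/2)^p$. Couple it with the reference process by using the same $u$ and the same noise. On $\mathcal G$ the two processes coincide for $N$ rounds. The regret of every round is nonnegative, so by \eqref{eq:small} the average regret is at least
\[
\E\Big[\mathbf 1_{\mathcal G}\sum_{t\le N}\big(v_t-f_{\theta^*}(a_t)\big)\Big]\ge\frac N2\Big(\frac r2\Big)^p-2^{-p-2}Nr^p=2^{-p-2}Nr^p,
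\]
where the expectation refers to the reference process. Substituting the value of $N$ completes the proof.
\end{proof}

The second construction adapts the hypercube lower bound for linear bandits \cite[Chapter~24]{lattimore2020}.

\begin{lemma}\label{lem:assouad}
There is a fixed action set such that every learner has $\Reg_T\ge c_p\min\{T,d\sqrt T\}$ in some environment with this action set and signal $2^{-p}$.
\end{lemma}

\begin{proof}
Let $k=d-1$ and $\epsilon=\min\{1/2,\ k/(p\sqrt T)\}$. For $x,\sigma\in\{-1,1\}^k$, define the action $a^x=(1,x/\sqrt k)/\sqrt2$ and the parameter $\theta^\sigma=(1,\epsilon\sigma/\sqrt k)/\sqrt2$. If $x$ and $\sigma$ differ in $j$ coordinates, then
\[
\ip{a^x}{\theta^\sigma}=\frac{1+\epsilon}2-\frac{\epsilon j}k\in\Big[\frac14,\frac34\Big].
\]
In particular, the signal is at least $2^{-p}$. On this interval the derivative of $z\mapsto z^p$ lies between $p4^{1-p}$ and $p$. So playing $a^x$ has regret at least $p4^{1-p}\epsilon j/k$.

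Flipping one coordinate of $\sigma$ changes each mean reward by at most $p\epsilon/k$. The two laws of the history then have KL divergence at most $T(p\epsilon/k)^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, for uniform $\sigma$, each coordinate of the sign vector played in each round is wrong with probability at least $1/4$. The average regret is at least $p4^{-p}\epsilon T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $\rho_0=d^{(p+1)/2}/\sqrt T$.

(a) The regret is at most $T$. Theorem~\ref{thm:upper} with threshold $\rho$ gives the third term of $\Psi_p$. The same theorem with threshold $\rho_0$, whose last sum is at most $\rho_0T$, gives the second term.

(b) This is Lemma~\ref{lem:assouad}.

(c) Choose $r$ so that $r^p$ is the point of $[2^p\rho,1]$ closest to $\rho_0$. The environment of Lemma~\ref{lem:burnin} then has signal $\rho$. The minimum in that lemma equals $T$ if $\rho_0>1$. It equals $d^{(p+1)/2}\sqrt T$ if $\rho_0\in[2^p\rho,1]$, and $2^{-p}d^{p+1}/\rho$ if $\rho_0<2^p\rho$. In all cases,
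\[
\mathfrak R_p(d,T,\rho)\ge c_p\min\big\{T,\ d^{(p+1)/2}\sqrt T,\ d^{p+1}/\rho\big\}.
\]
The sum of this minimum and $\min\{T,d\sqrt T\}$ is at least $\Psi_p$, so (c) follows from (b).

Finally, $\Psi_p\le d^{(p-1)/2}\min\{T,d\sqrt T\}$. Outside the range of (c) we have $d\le\max\{d_p,64\log T\}$, so there (b) already matches (a) up to logarithmic factors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complex}]
Take the real environments of Lemma~\ref{lem:burnin} with $p=2$ and $r^2=\min\{1/4,\ d^{3/2}/\sqrt T\}$. Replace each action $a$ by $z=(1,\mathrm ia)/\sqrt2$, and the parameter by $\vartheta=(1/\sqrt2,\sqrt2\,\theta^*)$. Both lie in the unit ball of $\mathbb C^{d+1}$, and
\[
|z^*\vartheta|^2=\Big|\frac12-\mathrm i\ip{a}{\theta^*}\Big|^2=\frac14+\ip{a}{\theta^*}^2 .
\]
This is the real problem with every reward increased by the known constant $1/4$. The regret is unchanged, and Lemma~\ref{lem:burnin} gives the claim.
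\end{proof}

\end{document}
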